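# Exact Uniform Convergence Rates of Smoothly Activated Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Li, Liu and Xue showed that smoothly activated deep neural networks (smooth DNNs), fitted under factorial bounds on their derivatives, estimate hierarchical composition models uniformly at the rate $n^{-0.99\gamma^*/(2\gamma^*+2)}$. We determine the exact rate of this estimator. Under their hypotheses, once the constraints are relaxed by any fixed factor, its uniform error is of order $(\log n)^d/\sqrt n$ for every network above a polylogarithmic size. A minimax lower bound matches this up to a constant. The result covers Huber and least-squares regression with more than two noise moments, logistic regression, and quantile regression with a Hölder continuous conditional density. We also prove a uniform-norm oracle inequality that dispenses with their hypothesis on the best approximator. It gives the minimax rate, up to logarithms, over every Hölder class, and also for analytic targets under infinite-variance noise.

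## 1. Introduction

Deep networks attain minimax $L^2$ rates in nonparametric regression, up to logarithms, and adapt to hierarchical composition structure [BK19, SH20, KL21]. The $L^2$ theory now includes heavy-tailed noise [FGZ24], smooth activations [LWWZ26] and analytic targets [LSW26].

Less is known in the uniform norm, because a fitted network is not linear in the data. Imaizumi [Ima23] obtains optimal uniform rates by training on the output of a pilot estimator. Schmidt-Hieber and Zamolodtchikov [SZ24] treat univariate Lipschitz least squares by perturbing the fit locally. Peng [Pen26] extends that method to higher dimensions and to ReLU networks. He also shows that Lipschitz least squares is polynomially suboptimal in the uniform norm when $d\ge3$. A constrained risk minimizer therefore need not be optimal in this norm, even over its own constraint set.

For smooth DNNs, the best uniform guarantee we know is due to Ding, Li, Liu and Xue [DLLX26]. They minimize the empirical risk over networks of depth $D$ and width $W$ that are bounded by $M$ and satisfy $\|f\|_{C^j}\le(Aj)^j$ for all $j$. Their Assumption 5.2 requires the best network approximation of the target $f_0$ to obey the same derivative bounds. Their main results, Theorems 5.4 and 5.5, control the uniform error through the effective sample size $n/(D^4W^6)$. With light tails and the best architecture, the rate is $n^{-0.99\gamma^*/(2\gamma^*+2)}$ up to logarithms. Here $\gamma^*$ is the smallest ratio of smoothness to input dimension in the composition, and $0.99$ stands for any constant below one.

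We show that the correct effective sample size involves neither the architecture nor $\gamma^*$. It is
$$\tilde n=\frac{n}{A^d(\log n)^{2d}}.\tag{1}$$
We make three contributions.

- **The exact uniform rate.** Theorem 5.4 bounds the uniform error by $C\sqrt{\log(2/\delta)/\tilde n}$ with probability $1-\delta$, with no hidden logarithms. Theorem 2.1 shows that no estimator does better, even on hierarchical targets satisfying the hypotheses of [DLLX26].
- **An oracle inequality for arbitrary targets.** Theorem 5.2 improves the bound of [DLLX26] for every architecture: the exponent $0.99$ becomes $1$, and the factor $D^4W^6$ disappears. It makes no assumption on the best approximator. It also allows $A$ to grow with $n$, and so reaches targets of finite smoothness, which their Assumption 5.2 excludes.
- **Approximation inside the constraint set.** Theorem 4.2 constructs networks that satisfy all the derivative bounds at once on the whole cube. Theorem 4.10 of [DLLX26] controls the derivatives only outside a set of small measure.

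Nearly parametric uniform rates for analytic functions are classical for linear estimators [IH82, GLT96]. The order $(\log n)/\sqrt n$ on an interval is due to Ibragimov [Ibr01], and our lower bound is a multivariate form of that boundary effect. The main new point is that the nonlinear network estimator attains it.

Section 2 gives the lower bound and Section 3 defines the estimator. Section 4 studies the constrained network class, Section 5 states the upper bounds, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

**Notation.** Let $\Omega=[0,1]^d$. The pairs $(X_i,Y_i)$ are i.i.d. with law $P$ and empirical measure $P_n$. The density of $X$ on $\Omega$ is bounded above and away from zero. We write $\|\cdot\|_\infty$ for the uniform norm on $\Omega$, $\|\cdot\|_2$ for the $L^2(P)$ norm, and $|\cdot|$ for the Euclidean norm or the order of a multi-index. We set $0^0=1$.

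We fix $M\ge1$ and $\theta\in(0,1)$, and let $A\in[M,n^{1/d}]$ vary with $n$. All statements are for $n\ge n_0$. The constants $n_0,c,C$, and those implied by $\lesssim$, depend only on $d$, $M$, $\theta$ and the constants in the stated assumptions. They depend on $A$ only where $A$ is called fixed. The symbol $\lesssim_{\log}$ also hides a power of $\log n$.

## 2. Statistical Limits of Uniform Convergence

Section 2.1 identifies the relevant class of targets and bounds the minimax risk from below. Section 2.2 explains why interpolation does not reach this bound.

### 2.1 A Minimax Lower Bound

For $f\in C^\infty(\Omega)$, put $|f|_0=\|f\|_\infty$ and $|f|_j=\max_{|\alpha|=j-1}\sup_\Omega|\nabla \mathrm D^\alpha f|$ for $j\ge1$. Thus $|f|_j$ lies between $\max_{|\alpha|=j}\|\mathrm D^\alpha f\|_\infty$ and $\sqrt d$ times this maximum. Define
$$\mathcal B(A,M)=\{f:\ |f|_0\le M,\ \ |f|_j\le(Aj)^j\ \text{for all }j\ge1\}.$$
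We abbreviate $\mathcal B=\mathcal B(A,M)$ and $\mathcal B_\theta=\mathcal B(\theta A,\theta M)\subset\theta\mathcal B$. The norm with unit ball $\mathcal B$ is denoted $\|\cdot\|_{\mathcal B}$.

The hierarchical composition model $\mathcal H=\mathcal H(d,l,\mathscr P,C_H)$ consists of the functions computed by trees of height $l$ whose leaves are coordinates of $x$. Each node applies a function on $\mathbb R^t$ with $C^\beta$ norm at most $C_H$, for some $(\beta,t)$ in the finite set $\mathscr P\subset\mathbb N_+^2$.

Suppose that $\|f_0\|_\infty\le M$, and that Assumption 5.2 of [DLLX26] holds with a fixed $A$ along architectures whose approximation error tends to zero. Their rates require this. The Arzelà–Ascoli theorem then gives $f_0\in\mathcal B(A,M)$, so $f_0$ is analytic. If the estimator is run with $(A/\theta,M/\theta)$ in place of $(A,M)$, we are in the situation $f_0\in\mathcal B_\theta$.

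**Theorem 2.1.** Fix $a\in(0,1)$. Let $\delta\le1/8$ and $A^d\log(1/\delta)\le n^{1-a}$.

(a) In regression with standard Gaussian noise, and in logistic regression,
$$\inf_{\hat f}\sup_{f_0\in\mathcal B_\theta}\mathbb P\Big(\|\hat f-f_0\|_\infty\ge c\sqrt{\log(1/\delta)/\tilde n}\Big)\ge\delta .$$

(b) Let $1<m\le2$ and $Y=f_0(X)+\xi$. Take the supremum also over noise laws with $\mathbb E[\xi|X]=0$ and $\mathbb E[|\xi|^m|X]\le1$. Then the same bound holds with threshold $c(\log(1/\delta)/\tilde n)^{1-1/m}$.

(c) Let $A$ be fixed, and let $t^l\ge d$ for some $(\beta,t)\in\mathscr P$. Then (a) and (b) remain true when $f_0$ must also belong to $\mathcal H$ and be itself a network, of any architecture satisfying Assumption 3.1 below.

The condition $t^l\ge d$ says only that the model can involve all covariates. A target as in (c) is its own best approximator, so it satisfies Assumption 5.2 of [DLLX26].

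### 2.2 The Loss Incurred by Interpolation

The argument of [DLLX26] converts an $L^2$ bound into a uniform bound. On $\mathcal B$ this conversion costs a factor $A^{d/2}(\log n)^d$; see Proposition 4.1. The class has about $(A\log n)^d$ effective parameters, so the natural $L^2$ error is $\sqrt{(A\log n)^d/n}$. The product exceeds $\tilde n^{-1/2}$ by the factor $(A\log n)^{d/2}$.

We avoid this loss in two ways. A weighted local perturbation removes the power of $A$. A symmetry argument removes the power of $\log n$ as well.

## 3. Derivative-Constrained Smooth DNNs

Let $\mathcal F(D,W,\sigma)$ be the class of feedforward networks $\mathcal L_{D+1}\circ\sigma\circ\mathcal L_D\circ\cdots\circ\sigma\circ\mathcal L_1$ from $\mathbb R^d$ to $\mathbb R$, with affine maps $\mathcal L_i$ and hidden width $W$. Our results also hold for the residual and gated architectures of [DLLX26], and for unions of these classes. The candidate class of that paper is
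$$\mathcal F_n=\mathcal F(D,W,\sigma)\cap\mathcal B .$$
For a loss $\ell$, write $\ell(f)=\ell(Y,f(X))$. A minimizer need not exist, so we let $\hat f_n$ be any measurable choice in $\mathcal F_n$ with
$$P_n\ell(\hat f_n)\le\inf_{f\in\mathcal F_n}P_n\ell(f)+1/n.\tag{2}$$

**Assumption 3.1.** The activation $\sigma$ is real analytic and not a polynomial on some open interval. For a sufficiently large constant $C_0$,
$$W\ge2d+2,\qquad WD\ge C_0\,(A\log^2n)^{d(3d+2)}.$$

SiLU, GELU and Mish qualify, as does every activation allowed by Assumption 5.1 of [DLLX26]. For fixed $A$ the required size is polylogarithmic. No upper bound on the size is imposed.

## 4. Theoretical Properties of the Constrained Class

This section describes the effective dimension, the approximation power and the local geometry of $\mathcal F_n$. From now on,
$$k=\lceil10\log n\rceil,\qquad J=\lceil8dA\rceil,\qquad \omega=e^{-k}\le n^{-10},\qquad\Lambda=J^{d/2}k^d\asymp\sqrt{n/\tilde n}.$$

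### 4.1 Effective Dimension

Partition $\Omega$ into $J^d$ cubic cells $Q$ of side $1/J$. Let $V$ be the space of functions that are polynomials of degree less than $k$ on each cell, so that $\dim V\le(Jk)^d$. Let $Tf\in V$ consist of the Taylor polynomials of $f$ at the cell centers.

**Proposition 4.1.** For $v\in V$ and $f\in2\mathcal B$,
$$\|f-Tf\|_\infty\le\omega\|f\|_{\mathcal B},\qquad\|v\|_\infty\lesssim\Lambda\|v\|_2,$$
$$\|f\|_\infty\lesssim\Lambda(\|f\|_2+\omega),\qquad|f|_1\lesssim Ak^2(\|f\|_\infty+\omega).$$

This elementary fact takes the place of a pseudo-dimension bound.

### 4.2 Approximation Error

The functions we compare with $\hat f_n$ may lie on the boundary of $\mathcal B$. They must therefore be approximated without any increase in $A$ or $M$.

**Theorem 4.2.** Under Assumption 3.1, for every $f^*\in\mathcal B_\theta$ and $g\in\mathcal B$ there is $\phi\in\mathcal F_n$ with
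$$\|\phi-g\|_\infty\le\Lambda^{-3}\|g-f^*\|_\infty+C\omega .$$

In particular, $\mathcal F_n$ approximates every element of $\mathcal B_\theta$ to within $Cn^{-10}$. Targets of finite smoothness are reached by increasing $A$.

**Proposition 4.3.** Let $\beta>0$, $\|f_0\|_{C^\beta(\Omega)}\le C_H$ and $\|f_0\|_\infty\le\theta M$. Then $\inf_{f\in\mathcal B_\theta}\|f-f_0\|_\infty\lesssim A^{-\beta}$.

### 4.3 Local Geometry

An analytic function cannot be modified on a small set only. In place of a cutoff at $x_0\in\Omega$ we use the weight
$$\chi(x)=\prod_{i=1}^d\frac1{1+c_\chi^2A^2(x_i-x_{0,i})^2},\qquad c_\chi=\frac{1-\theta}{8\sqrt d\,M}.$$

**Proposition 4.4.** (a) If $f\in\mathcal B$ and $f^*\in\mathcal B_\theta$, then $(1-\chi)f+\chi f^*\in\mathcal B$.

(b) Let $A\le e^{\sqrt{\log n}}$, $f_0\in\mathcal B_\theta$ and $\|h\|_\infty\le n^{-1/3}$. Then
$$f_0+h\in\mathcal B\ \Rightarrow\ (1-\Lambda^{-2})h\in\mathcal B,\qquad h\in\mathcal B\ \Rightarrow\ f_0+(1-\Lambda^{-2})h\in\mathcal B.$$

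By part (b), the constraint set near $f_0$ almost coincides with $f_0+\mathcal B$, which is symmetric about $f_0$.

## 5. Uniform Convergence of the Estimators

We state two general theorems and then apply them to particular losses. Let $\|f_0\|_\infty\le M$. Let $\ell(y,\cdot)$ be convex with right derivative $\psi(y,\cdot)$, and put $\bar\psi(x,u)=\mathbb E[\psi(Y,u)|X=x]$.

**Assumption 5.1.** There are constants $0<\mu\le L$, and numbers $\tau,\nu\ge1$ and $b\ge0$ that may vary with $n$, such that almost surely, for all $u,u'\in[-M,M]$,
$$|\psi(Y,u)|\le\tau,\qquad\mathbb E[\psi(Y,u)^2|X]\le\nu^2,\qquad|\bar\psi(X,f_0(X))|\le b,$$
$$|\bar\psi(X,u)-\bar\psi(X,u')|\le L|u-u'|,\qquad|\bar\psi(X,u)-\bar\psi(X,f_0(X))|\ge\mu|u-f_0(X)|.$$

**Theorem 5.2 (Oracle inequality).** Suppose Assumption 5.1 holds. For $\delta\in(0,1)$, put $t_\delta=(\log n)^{d+1}+\log(1/\delta)$ and
$$\mathcal R(f)=(\log n)^d\big(\|f-f_0\|_\infty+b\big)+\nu\sqrt{t_\delta/\tilde n}+\tau t_\delta/\tilde n .$$
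With probability at least $1-\delta$, every solution of (2) satisfies the following bounds, with constants independent of $\tau$, $\nu$ and $b$.

(a) For all $D$, $W$ and $\sigma$, and indeed for any nonempty $\mathcal F_n\subset\mathcal B$,
$$\|\hat f_n-f_0\|_\infty\lesssim A^{d/2}\inf_{f\in\mathcal F_n}\mathcal R(f).$$

(b) Under Assumption 3.1,
$$\|\hat f_n-f_0\|_\infty\lesssim\inf_{f\in\mathcal B_\theta}\mathcal R(f).$$

Part (b) follows the perturbation principle of [SZ24, Pen26]. Proposition 4.4(a) and Theorem 4.2 make that principle available under derivative constraints of all orders.

For the exact rate we need a local expansion of the loss. Write $\psi_u=\psi(Y,f_0(X)+u)$.

**Assumption 5.3.** There are constants $\kappa\in(0,1]$ and $0<\mu\le L$, and a measurable $w:\Omega\to[\mu,L]$, such that almost surely, for $|u|\le(1-\theta)M$,
$$\mathbb E[|\psi_0|^{2+\kappa}|X]\le L,\qquad|\mathbb E[\psi_0|X]|\le Ln^{-1/2},\qquad|\psi_u-\psi_0|\le L,$$
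$$\big|\mathbb E[\psi_u-\psi_0|X]-w(X)u\big|\le L|u|\,(|u|^\kappa+n^{-\kappa}).$$

**Theorem 5.4 (Exact rate).** Suppose Assumptions 3.1 and 5.3 hold, $f_0\in\mathcal B_\theta$ and $A\le e^{\sqrt{\log n}}$. There is $c>0$ such that, for $n^{-c}\le\delta<1$, with probability at least $1-\delta$,
$$\|\hat f_n-f_0\|_\infty\lesssim A^{d/2}(\log n)^d\sqrt{\frac{\log(2/\delta)}n}.$$
On the same event, with $\Omega'=[\frac1{8A},1-\frac1{8A}]^d$,
$$\sup_{\Omega'}|\hat f_n-f_0|\lesssim\sqrt{\frac{(A\log n)^d\,\log\big((A\log n)/\delta\big)}n}.$$

The first bound matches Theorem 2.1(a) in $n$, $A$ and $\delta$ simultaneously.

The proof shows that $\hat f_n-f_0$ behaves like the projection of a Gaussian vector onto a convex set. It is known that such projections concentrate, so that any suboptimality of convex least squares comes from its bias [Cha14, KPR23]. Here Proposition 4.4(b) allows the set to be taken symmetric, and the bias then vanishes at every point.

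### 5.1 Huber Regression and Least Squares

Let $Y=f_0(X)+\xi$, where $\mathbb E[\xi|X]=0$ and $\mathbb E[|\xi|^m|X]\le v_m$ for some $m>1$. For the Huber loss, $\psi(y,u)$ is $u-y$ clipped to $[-\tau,\tau]$. Least squares is the case $\tau=\infty$. As in [DLLX26], we take $\tau\ge\tau_0=2\max\{2M,(2v_m)^{1/m}\}$.

**Corollary 5.5 (Huber regression).**

(a) For fixed $A$ and all $D,W,\sigma$, with probability at least $1-\delta$,
$$\|\hat f_n-f_0\|_\infty\lesssim_{\log}\inf_{f\in\mathcal F_n}\|f-f_0\|_\infty+\frac{v_m}{\tau^{m-1}}+\sqrt{\frac{\tau^{(2-m)_+}\log(2/\delta)}n}+\frac{\tau\log(2/\delta)}n .$$

(b) Let Assumption 3.1 hold, $\bar m=m\wedge2$ and $\tau=\tau_0\vee(\tilde n/t_\delta)^{1/\bar m}$. With probability at least $1-\delta$,
$$\|\hat f_n-f_0\|_\infty\lesssim_{\log}\inf_{f\in\mathcal B_\theta}\|f-f_0\|_\infty+\big(\log(2/\delta)/\tilde n\big)^{1-1/\bar m}.$$

(c) If $m>2$ and $n^{1/(2m-2)}\le\tau\le\infty$, then Assumption 5.3 holds, so Theorem 5.4 applies.

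Part (a) compares directly with Theorem 5.4 of [DLLX26], under whose hypotheses the first term is $(WD)^{-2\gamma^*}$ up to logarithms. Their statistical error term, which grows with $D^4W^6$, is absent, and so is the exponent $0.99$. For $f_0\in\mathcal B_\theta$, part (b) matches Theorem 2.1 up to logarithms for every $m>1$.

**Corollary 5.6 (Least squares).** Let $m\ge2$.

(a) For fixed $A$ and all $D,W,\sigma$,
$$\mathbb E\|\hat f_n-f_0\|_\infty\lesssim_{\log}\inf_{f\in\mathcal F_n}\|f-f_0\|_\infty+n^{-1/2}.$$

(b) Under Assumption 3.1,
$$\mathbb E\|\hat f_n-f_0\|_\infty\lesssim_{\log}\inf_{f\in\mathcal B_\theta}\|f-f_0\|_\infty+\tilde n^{-1/2}+n^{1/m}/\tilde n.$$

(c) If in addition $m>2$, $f_0\in\mathcal B_\theta$ and $A\le e^{\sqrt{\log n}}$, then
$$\mathbb E\|\hat f_n-f_0\|_\infty\lesssim A^{d/2}(\log n)^d/\sqrt n .$$

For example, with $\gamma^*=1$ and $m=3$, Theorem 5.5 of [DLLX26] gives the exponent $0.198$, whereas the correct exponent is $1/2$.

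Now let $f_0$ be only $\beta$-Hölder, as in Proposition 4.3, and take $A=n^{1/(2\beta+d)}$. Part (b) of each corollary gives the rate $n^{-\beta/(2\beta+d)}$ up to logarithms. This holds for Huber regression when $m\ge2$, and for least squares when $m\ge2+d/\beta$. The rate is minimax over the Hölder ball up to logarithms [Sto82]. It applies to all of $\mathcal H$, with $\beta$ the smallest smoothness in $\mathscr P$ and $M$ large enough, although we do not claim that it is optimal over $\mathcal H$.

### 5.2 Quantile and Logistic Regression

For quantile regression at level $q$, we have $\psi(y,u)=\mathbb 1\{y\le u\}-q$, and $f_0$ is the conditional quantile. As in [DLLX26], we assume that the conditional density of $Y$ is uniformly bounded, and uniformly bounded below within a fixed distance of $f_0(X)$. For logistic regression, $\psi(y,u)=(1+e^{-u})^{-1}-y$, and $f_0$ is the conditional log-odds.

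**Corollary 5.7.** Both models satisfy Assumption 5.1 with $\tau=\nu=1$ and $b=0$. Logistic regression satisfies Assumption 5.3. So does quantile regression, if the conditional density is Hölder continuous at $f_0(x)$ uniformly in $x$.

Both estimators therefore attain $n^{-\beta/(2\beta+d)}$ on Hölder classes up to logarithms. Under Assumption 5.3 they attain the exact rate $\tilde n^{-1/2}$ on $\mathcal B_\theta$. This sharpens Theorems 5.7 and 5.8 of [DLLX26].

## 6. Conclusion

The derivative-constrained smooth DNN is minimax optimal in the uniform norm, up to a constant, on the targets for which it was proposed. Its rate is determined by the derivative constraint. Beyond a polylogarithmic network size, depth, width and hierarchical structure do not change the worst-case order of the error.

The exact rate uses a margin $\theta<1$ and, in mean regression, more than two moments. Without these we obtain only the bounds of Theorem 5.2, which carry extra logarithms. Our constants depend on $d$, and we do not address the computation of $\hat f_n$.

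---

# Supplementary Material

## S1. Auxiliary Results

We use Bernstein's tail inequality, Gaussian concentration for Lipschitz functions, and three further classical facts.

- **Markov's inequality.** A polynomial $p$ of degree at most $k$ on an interval of length $1/J$ satisfies $\sup|p'|\le2Jk^2\sup|p|$.
- **Legendre polynomials.** On $[-1,1]$ we have $|P_j|\le1$, and $P_j(z)^2\le2/(\pi j\sqrt{1-z^2})$ for $j\ge1$ [Sze75, Theorem 7.3.3].
- **Two-point testing.** Every test between two laws with Kullback–Leibler divergence $\mathrm{KL}$ has maximal error probability at least $e^{-\mathrm{KL}}/4$ [Tsy09, Theorem 2.2].

Consider a cube of side $1/J$, and a point $x$ in it with relative coordinates $z\in[-1,1]^d$. Let $K_x$ be the reproducing kernel at $x$, for Lebesgue measure on the cube, of the polynomials of degree less than $k$ in each variable. The second fact gives
$$s_x^2:=\int K_x^2=J^d\prod_{i=1}^d\sum_{j<k}(2j+1)P_j(z_i)^2\le J^d\prod_{i=1}^d\min\Big\{k^2,\frac{2k}{\sqrt{1-z_i^2}}\Big\}\le\Lambda^2.\tag{3}$$

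The next lemma combines Mhaskar's finite differences [Mha96] with the register construction of Kidger and Lyons [KL20].

**Lemma S1.** Let $\sigma$ be as in Assumption 3.1. Let $p$ be a real polynomial of degree at most $K$ in each of $d$ variables, and let $(W-d-1)D\ge(K+1)^d$. On any ball in $\mathbb C^d$ centered at $0$, the polynomial $p$ is a uniform limit of holomorphic extensions of networks in $\mathcal F(D,W,\sigma)$.

*Proof.* Each derivative of $\sigma$ has countably many zeros on the interval of analyticity. Choose $a$ there with $\sigma^{(j)}(a)\ne0$ for all $j$. As $s\to0$,
$$s^{-|\alpha|}\sum_{\gamma\le\alpha}(-1)^{|\alpha-\gamma|}\binom\alpha\gamma\sigma(a+s\gamma\cdot z)\to\sigma^{(|\alpha|)}(a)z^\alpha$$
uniformly on bounded sets. Hence $p$ is approximated by linear combinations of the $(K+1)^d$ units $\sigma(a+s\gamma\cdot z)$, where $\gamma\in\{0,\dots,K\}^d$.

Fix such a combination and compute $W-d-1$ of its units in each layer. The other $d+1$ units carry $z$ and the partial sum through the map $u\mapsto(\sigma(a+s'u)-\sigma(a))/(s'\sigma'(a))$. This map tends to the identity uniformly on bounded sets as $s'\to0$. In a residual network the skip connection carries these values exactly. In a gated network we set the linear factor to one. ∎

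The following is a standard form of Lindeberg's method.

**Lemma S2.** Let $\zeta_i$ be i.i.d. centered vectors in $\mathbb R^N$, let $S=n^{-1/2}\sum_i\zeta_i$, and let $G$ be centered Gaussian with the same covariance. For $1$-Lipschitz $F$, $\kappa\in(0,1]$ and $s>0$,
$$|\mathbb EF(S)-\mathbb EF(G)|\lesssim s\sqrt N+s^{-1-\kappa}n^{-\kappa/2}\,\mathbb E|\zeta_1|^{2+\kappa}.$$

*Proof.* Let $F_s$ be the convolution of $F$ with $\mathcal N(0,s^2I)$, so that $|F_s-F|\le s\sqrt N$. By Gaussian integration by parts, the second and third directional derivatives of $F_s$ are at most $1/s$ and $2/s^2$. Its second-order Taylor remainder at an increment $u$ is therefore
$$\lesssim\min\{|u|^2/s,\ |u|^3/s^2\}\le|u|^{2+\kappa}s^{-1-\kappa}.$$
Replace the $\zeta_i$ one at a time by independent copies of $G$. The first two moments agree, and $\mathbb E|G|^{2+\kappa}\lesssim(\mathbb E|G|^2)^{1+\kappa/2}\le\mathbb E|\zeta_1|^{2+\kappa}$. Summing the $n$ remainders gives the claim. ∎

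## S2. Proof of Theorem 2.1

Put $s=\log(1/\delta)$, $\lambda=c_0\log n$ and $\varepsilon=c_1(s/\tilde n)^{1-1/m}$, with $m=2$ in part (a). Define an entire function $\Phi$ and a ridge function $g$ by
$$\Phi(z)=\varepsilon\Big(\frac{\sin(\lambda\sqrt{Az})}{\lambda\sqrt{Az}}\Big)^{d+1},\qquad g(x)=\Phi(x_1+\dots+x_d).$$
Then $\|g\|_\infty=g(0)=\varepsilon$, and
$$n\|g\|_2^2\lesssim n\varepsilon^2\int_0^\infty\min\{1,(\lambda^2Au)^{-d-1}\}\,u^{d-1}du\lesssim c_0^{-2d}\varepsilon^2\tilde n.\tag{4}$$

If $z$ lies within $R/A$ of $[0,\infty)$, then $|\operatorname{Im}\sqrt{Az}|^2=A(|z|-\operatorname{Re}z)/2\le R$. Hence $|\Phi(z)|\le\varepsilon e^{(d+1)\lambda\sqrt R}$ there. Since $\varepsilon$ is polynomially small in $n$, for any fixed $R$ this is at most $n^{-c}$ once $c_0$ is small. With $R=\sqrt d/\theta$, Cauchy's estimate gives $|g|_j\le\sqrt d\,j!\,(A/R)^j\le(\theta Aj)^j$ for $j\ge1$. So $g\in\mathcal B_\theta$. It suffices to show that every test between $f_0=0$ and $f_0=g$ has maximal error probability at least $\delta$.

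(a) In both models $\mathrm{KL}\le n\|g\|_2^2/2$. By (4), this is at most $s/3$ for small $c_1$. The maximal error probability is then at least $\delta^{1/3}/4\ge\delta$.

(b) We localize the usual two-point construction for heavy tails [DLLO16]. Under $f_0=0$, let $Y=0$. Under $f_0=g$, let $Y=g(X)/\pi(X)$ with conditional probability $\pi(X)=|2g(X)|^{m/(m-1)}\le1/2$, and let $Y=0$ otherwise. Then $\mathbb E[|\xi|^m|X]\le2^m\mathbb E[|Y|^m|X]\le1$.

Since $m/(m-1)\ge2$, inequality (4) gives, for small $c_1$,
$$n\mathbb E\pi\le(2\varepsilon)^{m/(m-1)}\,n\|g\|_2^2/\varepsilon^2\le s/6.$$
The two sample laws have overlap $(1-\mathbb E\pi)^n\ge\delta^{1/3}$. The maximal error probability is thus at least $\delta^{1/3}/2\ge\delta$.

(c) Let $r=d+R$. Since $A$ is fixed, we can decrease $c_0$ so that $|\Phi|\le n^{-c}$ on $\{|z|\le3r\}$. The Taylor polynomial of $\Phi$ of degree $k$ is then within $3^{-k}$ of $\Phi$ on $\{|z|\le r\}$. By Lemma S1 in one variable, some network $\tilde\Phi$ is within $\omega$ of $\Phi$ on this disc. The function $\tilde g(x)=\tilde\Phi(x_1+\dots+x_d)$ is a network of the same size. The preceding arguments apply to $\tilde g$ with adjusted constants.

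To see that $\tilde g\in\mathcal H$, take the complete $t$-ary tree of height $l$. Let its lower nodes compute small fixed multiples of partial sums of the coordinates, ignoring surplus leaves. Let its root rescale the total and apply $\tilde\Phi$. In each node, multiply the resulting function of the sum by a fixed smooth cutoff equal to one on the range that occurs. The lower nodes have $C^\beta$ norm at most $C_H$ if the multiples are small enough. The root has norm $O(n^{-c})$ by Cauchy's estimate. The zero function also lies in $\mathcal H$ and is a network. ∎

## S3. Proofs for Section 4

We often use the inequality $(A(j+1))^{j+1}\le eA(j+1)(Aj)^j$.

**Proof of Proposition 4.1.** Let $\|f\|_{\mathcal B}\le1$, and take any cube of side $1/J$ in $\Omega$. The Taylor remainder about its center is at most
$$\frac{(Ak)^k}{k!}\Big(\frac d{2J}\Big)^k\le(e/16)^k\le(2e)^{-k}\le\omega.$$
The same computation bounds each first derivative of the remainder by $(2Jk/d)(2e)^{-k}\le J\omega$. The bound on $v$ follows from (3). The last two claims follow by applying that bound, and Markov's inequality, to $Tf$. ∎

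**Proof of Theorem 4.2.** Let $K=\lceil C_2A^2k^4\Lambda^6\rceil$ and $\rho=C_1A/\sqrt K$, where $C_1$ and then $C_2$ are chosen large. Note that $K\asymp(Ak^2)^{3d+2}$ and $k^2\rho\le C_1C_2^{-1/2}\Lambda^{-3}$.

Let $R$ be the tensor Bernstein operator of degree $K$. Write the finite differences in the classical formula for its derivatives as integrals. This gives
$$\mathrm D^\alpha Rf(x)=c_\alpha\,\mathbb E\,\mathrm D^\alpha f(Z^\alpha),\qquad c_\alpha=\prod_i\prod_{0\le r<\alpha_i}(1-r/K).$$
Here $KZ_i^\alpha$ is a sum of $K-\alpha_i$ Bernoulli$(x_i)$ variables and $\alpha_i$ uniform variables on $[0,1]$, all independent. If some $\alpha_i>K$, both $c_\alpha$ and the derivative vanish.

*Step 1: $\|Rf\|_{\mathcal B}\le1+\rho$ for $f\in\mathcal B$.* Clearly $|Rf|_0\le|f|_0$.

If $|\alpha|=j>C\sqrt K$, with $C$ large in terms of $d$, then some $\alpha_i\ge j/d$. Hence $c_\alpha\le e^{-\alpha_i(\alpha_i-1)/(2K)}\le1/\sqrt d$, and so $|Rf|_j\le|f|_j$.

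For $1\le j\le C\sqrt K$ and $|\alpha|=j-1$, couple $Z^{\alpha+e_i}$ with $Z^\alpha$ by exchanging one summand. They then differ by at most $1/K$, so
$$|\partial_i\mathrm D^\alpha Rf(x)|\le|\mathbb E\,\partial_i\mathrm D^\alpha f(Z^\alpha)|+|f|_{j+1}/K .$$
Taking the Euclidean norm over $i$ gives $|Rf|_j\le|f|_j+\sqrt d\,|f|_{j+1}/K\le(1+\rho)(Aj)^j$.

*Step 2: iteration.* Iterating $I-R$ is a classical device [Mic73]. For $|\alpha|=j$ we have $1-c_\alpha\le j^2/(2K)$ and $\mathbb E|Z^\alpha-x|\le\sqrt{d/(4K)}+j/K$. Thus, for every smooth $f$ and every $j\ge0$,
$$|f-Rf|_j\le dK^{-1/2}\big(j^2|f|_j+(j+1)|f|_{j+1}\big).\tag{5}$$
If $C_1\ge4d$, induction on $r$ gives $|(I-R)^rf^*|_j\le M\rho^r(j+r)^{2r}(\theta Aj)^j$. Since $\sup_j(j+r)^{2r}\theta^j\le(Cr^2)^r$,
$$\|(I-R)^rf^*\|_{\mathcal B}\le M(Cr^2\rho)^r\qquad(r\ge1).$$
In particular, $\|f^*-Rf^*\|_{\mathcal B}\lesssim\rho$. The function $p^*=f^*-(I-R)^kf^*$ is a polynomial of degree at most $K$ in each variable. Since $Ck^2\rho\le e^{-2}$, it satisfies
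$$\|p^*-f^*\|_{\mathcal B}\lesssim k^2\rho\,e^{-2k}\le\rho\omega.$$

*Step 3: conclusion.* Put $h=g-f^*$ and $p=p^*+(1-s)Rh$ for $s\in(0,1)$. Then
$$p=(p^*-f^*)+sf^*+(1-s)(f^*-Rf^*)+(1-s)Rg,$$
so $\|p\|_{\mathcal B}\le1-(1-\theta)s+C\rho$. Taking $s=2C\rho/(1-\theta)$ makes this less than one.

Also $p-g=(p^*-f^*)+(Rh-h)-sRh$. By (5) with $j=0$ and Proposition 4.1,
$$\|p-g\|_\infty\le Ck^2\rho\|h\|_\infty+C\omega\le\Lambda^{-3}\|h\|_\infty+C\omega .$$

Assumption 3.1 ensures that $(W-d-1)D\ge(K+1)^d$. By Lemma S1, networks converge to $p$ uniformly on the unit polydiscs centered in $\Omega$. By Cauchy's estimate and $j!\le(Aj)^j$, they converge in $\|\cdot\|_{\mathcal B}$. Since $\|p\|_{\mathcal B}<1$, one of them lies in $\mathcal B$ and within $\omega$ of $p$. ∎

**Proof of Proposition 4.3.** Extend $f_0$ to $\mathbb R^d$ with comparable Hölder norm. Convolve it with $u^d\varphi(u\,\cdot)$, where the Fourier transform of $\varphi$ is smooth, even, supported in $[-1,1]^d$ and equal to one near $0$. The result $f$ satisfies $\epsilon:=\|f-f_0\|_\infty\lesssim u^{-\beta}$. Bernstein's inequality for band-limited functions gives $|f|_j\le Cu^j$. For $u=cA$ with $c$ small, the function $\theta Mf/(\theta M+\epsilon)$ lies in $\mathcal B_\theta$ and is within $2\epsilon$ of $f_0$. ∎

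**Proof of Proposition 4.4.** (a) Write $(1+u^2)^{-1}=(u+\mathrm i)^{-1}(u-\mathrm i)^{-1}$. Leibniz' rule bounds its $j$th derivative by $(j+1)!/(1+u^2)$. Therefore $|\mathrm D^\gamma\chi|\le(2c_\chi A)^{|\gamma|}\gamma!\,\chi$.

Let $h=f-f^*$ and $|\alpha|=j\ge1$. Then
$$\mathrm D^\alpha(f-\chi h)=(1-\chi)\mathrm D^\alpha f+\chi\mathrm D^\alpha f^*-\sum_{0\ne\gamma\le\alpha}\binom\alpha\gamma\mathrm D^\gamma\chi\,\mathrm D^{\alpha-\gamma}h .$$
We have $|h|_{j-r}\le2M(Aj)^{j-r}$ and $\sum_{|\gamma|=r}\binom\alpha\gamma\gamma!\le j^r$. The last sum is thus bounded by
$$2M\chi(Aj)^j\sum_{r\ge1}(2c_\chi)^r\le(1-\theta)\chi(Aj)^j/\sqrt d.$$
At each point, the gradients defining $|f-\chi h|_j$ have norm at most $[(1-\chi)+\theta\chi+(1-\theta)\chi](Aj)^j=(Aj)^j$. The constraint of order zero holds by convexity.

(b) In both cases $h\in2\mathcal B$. Put $j_0=(\log n)^{2/3}$.

First let $1\le|\alpha|=j\le j_0$. Take the difference quotient of $h$ of order $\alpha$ at $x$, with step $u=s/(Aj^2)$ for a constant $s\le1/2$. Direct each coordinate toward the farther face, so that all nodes lie in $\Omega$. The quotient is an average of $\mathrm D^\alpha h$ over points within distance $ju$ of $x$. Hence
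$$|\mathrm D^\alpha h(x)|\le(2/u)^j\|h\|_\infty+ju|h|_{j+1}\le(Aj)^j\big[(2j/s)^jn^{-1/3}+4es\big].$$
For small $s$ and large $n$, this gives $|h|_j\le(1-\theta)(Aj)^j$. Also $|h|_0\le(1-\theta)M$. So both functions in the conclusions satisfy all constraints of order at most $j_0$.

For $j>j_0$ we have $|f_0|_j\le\theta^{j_0}(Aj)^j\le\Lambda^{-2}(Aj)^j$, because $\log\Lambda\lesssim\sqrt{\log n}$. The remaining constraints follow from the triangle inequality. ∎

## S4. Proof of Theorem 5.2

The error never exceeds $2M$, so we may assume that $\nu\sqrt{t_\delta/\tilde n}+\tau t_\delta/\tilde n\le1$. Put
$$\Delta=C\big(\nu\sqrt{t_\delta/n}+\tau\Lambda t_\delta/n\big).$$
Then $\tau\le n$ and $n^{-1/2}\le\Delta\lesssim1$. Write $\psi(f)=\psi(Y,f(X))$.

*Step 1: a cellwise deviation bound.* We claim that, with probability at least $1-\delta$,
$$\big|(P_n-P)[\psi(f)g]\big|\le\Delta\sum_Q\|g\mathbb 1_Q\|_2+1/n\qquad\text{for all }f\in\mathcal B,\ g\in2\mathcal B.\tag{6}$$

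Fix a cell $Q$. The polynomials $Tf|_Q$ lie in a ball of radius $M+1$ in a normed space of dimension at most $k^d$. So $\mathcal B|_Q$ is covered by $e^{Ck^{d+1}}$ brackets $[f_-,f_+]$ of uniform width $4\omega$, with values in $[-M,M]$. The elements of $V$ supported on $Q$ with $\|v\|_2=1$ have a $\frac12$-net of size at most $5^{k^d}$.

Take $v$ in the net and $f$ in a bracket. By monotonicity, $\psi(f)v$ lies between the minimum and the maximum of $\psi(f_-)v$ and $\psi(f_+)v$. These two envelopes are bounded by $C\tau\Lambda$ and have second moments at most $2\nu^2$. Their means differ by at most $4L\omega$.

Bernstein's inequality, with a union bound over cells, brackets and nets, gives $|(P_n-P)[\psi(f)v]|\le\Delta/2$ for all of them. Hence $|(P_n-P)[\psi(f)v]|\le\Delta\|v\|_2$ for every $v\in V$ supported on one cell. Sum over cells with $v=(Tg)\mathbb 1_Q$. Replacing $Tg$ by $g$ costs $O((\tau+J^{d/2})\omega)\le1/n$, which proves (6).

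We work on this event. For $f^*\in\mathcal B$, put
$$h=\hat f_n-f^*,\qquad\epsilon=\|f^*-f_0\|_\infty,\qquad E=\epsilon+b+J^{d/2}\Delta,$$
so that $k^dE\asymp\mathcal R(f^*)$. By Assumption 5.1, $\bar\psi(x,u)-\bar\psi(x,f_0(x))$ equals $u-f_0(x)$ times a number in $[\mu,L]$. Thus, pointwise and for $s\in[0,1]$,
$$\bar\psi(x,f^*+sh)\,h\ge\mu sh^2-(b+L\epsilon)|h|.\tag{7}$$

*Step 2: proof of (a).* Let $f^*\in\mathcal F_n$. By (2), (6), (7) and the Cauchy–Schwarz inequality,
$$\frac1n\ge\int_0^1P_n[\psi(f^*+sh)h]\,ds\ge\frac\mu2\|h\|_2^2-CE\|h\|_2-\frac1n .$$
So $\|h\|_2\lesssim E$. Proposition 4.1 gives $\|h\|_\infty\lesssim\Lambda E\asymp A^{d/2}\mathcal R(f^*)$, and adding $\epsilon$ proves (a).

*Step 3: proof of (b).* Let $f^*\in\mathcal B_\theta$, and choose $x_0$ with $|h(x_0)|=\|h\|_\infty=:H$. We may assume that $H\ge n^{-1/2}$. Center $\chi$ at $x_0$, and put $g=\hat f_n-\chi h$ and $a=\|\sqrt\chi\,h\|_2$.

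By Proposition 4.4(a), $g\in\mathcal B$, so $\chi h\in2\mathcal B$. Since $\chi(x_0)=1$, Proposition 4.1 gives $H\lesssim\Lambda(a+\omega)$. Therefore
$$H\lesssim\Lambda a.\tag{8}$$

Because $J\asymp A$, we have $\sum_Q\sup_Q\chi\lesssim1$. By Cauchy–Schwarz, $P(\chi|h|)\lesssim J^{-d/2}a$ and $\sum_Q\|\chi h\mathbb 1_Q\|_2\lesssim a$. Apply (6), and (7) with $1-s\chi(x)\ge1-s$ in place of $s$. This gives
$$P_n\ell(\hat f_n)-P_n\ell(g)=\int_0^1P_n[\psi(\hat f_n-s\chi h)\,\chi h]\,ds\ge\frac\mu2a^2-CJ^{-d/2}Ea-\frac1n .$$

Since $\|g-f^*\|_\infty\le H$, Theorem 4.2 provides $\phi\in\mathcal F_n$ with $\|\phi-g\|_\infty\le2\Lambda^{-3}H$. Along the segment from $g$ to $\phi$ we have $|\bar\psi|\le b+L(\epsilon+3H)$. Hence, by (6) and (8),
$$P_n\ell(\phi)-P_n\ell(g)\le C(E+H)\Lambda^{-3}H+\frac1n\le C\Lambda^{-2}Ea+C\Lambda^{-1}a^2+\frac1n .$$

Combine these two displays with (2). As $\Lambda\to\infty$, the term $C\Lambda^{-1}a^2$ is absorbed, leaving $a^2\lesssim J^{-d/2}Ea+1/n$. Since $J^{-d/2}E\ge\Delta\ge n^{-1/2}$, we get $a\lesssim J^{-d/2}E$. Now (8) gives $H\lesssim k^dE\asymp\mathcal R(f^*)$. ∎

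## S5. Proof of Theorem 5.4

Here $\Lambda$ and $N=\dim V$ are $n^{o(1)}$, uniformly in $A$. Equip $V$ with the inner product $\langle v,v'\rangle=P(wvv')$, whose norm $\|\cdot\|$ is equivalent to $\|\cdot\|_2$. Let $e(x)\in V$ represent evaluation at $x$, so that $\|e(x)\|\lesssim\Lambda$. Put
$$Z=-P_n[\psi_0\,e(X)],\qquad S=\sqrt n\,(Z-\mathbb EZ),\qquad q(v)=\tfrac12\|v\|^2-\langle Z,v\rangle .$$
By Assumption 5.3, $\|\mathbb EZ\|\lesssim n^{-1/2}$, the covariance of $S$ has bounded operator norm, and $\mathbb E\|\psi_0e(X)\|^{2+\kappa}\lesssim\Lambda^{2+\kappa}$.

Let $G$ be centered Gaussian with the covariance of $S$. Let $F$ have bounded Lipschitz constant, and apply Lemma S2 with $s=n^{-\kappa/8}$ to $\min\{1,(F-y)_+\}$. This gives
$$\mathbb P(F(S)>y+1)\le\mathbb P(F(G)>y)+n^{-\kappa/10}.\tag{9}$$
Since $\mathbb E\|G\|\lesssim\sqrt N=o(\Lambda)$ and $\Lambda\ge k$, Gaussian concentration and (9) show that
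$$\|Z\|\lesssim\Lambda n^{-1/2}\tag{10}$$
with probability at least $1-2n^{-\kappa/10}$.

*Step 1: quadratic expansion.* Let $r_n=n^{-1/2+\kappa/10}$ and $\mathcal G=\{h\in2\mathcal B:\|h\|_\infty\le r_n\}$. We claim that, with probability $1-O(1/n)$,
$$\mathbb L(h):=P_n\ell(f_0+h)-P_n\ell(f_0)=q(Th)+O(1/n)\quad\text{uniformly on }\mathcal G.\tag{11}$$

Write $\mathbb L(h)=P_n[\psi_0h]+P_n\varrho(h)$, where $\varrho(u)=\int_0^u(\psi_s-\psi_0)\,ds$. The function $\varrho$ is $L$-Lipschitz, and $|\varrho(u)|\le|u||\psi_u-\psi_0|$ by monotonicity. Since $\psi_u-\psi_0$ has the sign of $u$,
$$\mathbb E[\varrho(u)^2|X]\le Lu^2\,\big|\mathbb E[\psi_u-\psi_0|X]\big|\lesssim|u|^3.$$

By Proposition 4.1, $\mathcal G$ has a uniform $C\omega$-net of log-cardinality $O(Nk)=n^{o(1)}$. Bernstein's inequality gives, with probability at least $1-1/n$,
$$\sup_{\mathcal G}|(P_n-P)\varrho(h)|\le n^{o(1)}\big(\sqrt{r_n^3/n}+r_n/n\big)+C\omega\le1/n .$$
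By Assumption 5.3,
$$|P\varrho(h)-\tfrac12P(wh^2)|\lesssim r_n^2(r_n^\kappa+n^{-\kappa})\le1/n.$$
Finally, $P_n|\psi_0|\le n$ with probability $1-O(1/n)$. On that event, replacing $h$ by $Th$ in the linear and quadratic terms costs $O(n\omega)$. This proves (11).

*Step 2: reduction to a symmetric projection.* We work on the events (10) and (11). The set $T\mathcal B$ is convex and symmetric, and it is compact by Arzelà–Ascoli. Let $\Pi$ be the metric projection onto it.

The point $v^\circ=\Pi(Z)$ minimizes $q$ on $T\mathcal B$, so $q(v^\circ)\le0$. Write $v^\circ=Th^\circ$ with $h^\circ\in\mathcal B$. Then $\|v^\circ\|\le\|Z\|$ and $\|h^\circ\|_\infty\lesssim\Lambda^2n^{-1/2}$. By (10),
$$\|v\|\lesssim\Lambda n^{-1/2}\ \text{ and }\ \|v-v'\|\lesssim\Lambda^{-1}n^{-1/2}\quad\Longrightarrow\quad|q(v)-q(v')|\lesssim1/n.\tag{12}$$

By Proposition 4.4(b), $g=f_0+(1-\Lambda^{-2})h^\circ$ lies in $\mathcal B$. Theorem 4.2 with $f^*=f_0$ gives $\phi\in\mathcal F_n$ with $\|\phi-g\|_\infty\lesssim\Lambda^{-1}n^{-1/2}$. Then $\phi-f_0\in\mathcal G$ and $\|T(\phi-f_0)-v^\circ\|\lesssim\Lambda^{-1}n^{-1/2}$. Put $h=\hat f_n-f_0$. By (2), (11) and (12),
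$$\mathbb L(h)\le q(v^\circ)+C/n\le C/n.\tag{13}$$

We localize $h$ by convexity, as in [HP93]. Suppose that $\|h\|_\infty>r_n$. Then $h'=r_nh/\|h\|_\infty$ lies in $\mathcal G$, and $\mathbb L(h')\le C/n$ by convexity. But $\|Th'\|\gtrsim r_n/\Lambda$, which exceeds $4\|Z\|$ for large $n$. So $nq(Th')\ge n\|Th'\|^2/4\to\infty$, contradicting (11). Hence $h\in\mathcal G$.

Now (11) and (13) give $q(Th)\le q(v^\circ)+C/n\le C/n$, and so $\|Th\|\lesssim\Lambda n^{-1/2}$. By Proposition 4.4(b), $v'=(1-\Lambda^{-2})Th$ lies in $T\mathcal B$. Strong convexity of $q$ and (12) give
$$\tfrac12\|v'-v^\circ\|^2\le q(v')-q(v^\circ)\lesssim1/n.$$
Since $\Pi$ is $1$-Lipschitz and $\|\mathbb EZ\|\lesssim n^{-1/2}$, we conclude that
$$\|\sqrt n\,Th-U(S)\|\lesssim1,\qquad\text{where }U(z)=\sqrt n\,\Pi(z/\sqrt n).\tag{14}$$
The map $U$ is deterministic, $1$-Lipschitz and odd.

*Step 3: pointwise bounds.* For $x\in\Omega$, let $Q_x\subset\Omega$ be the axis-parallel cube of side $1/J$ whose center is nearest to $x$. It need not be a cell. Let $K_x$ and $s_x\ge1$ be as in (3) for this cube, and put $\lambda_x(v)=\int_{Q_x}K_xv$. Then $|\lambda_x(v)|\lesssim s_x\|v\|$ on $V$.

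On $Q_x$, both $h$ and $Th$ are within $4\omega$ of the Taylor polynomial of $h$ about the center, and $K_x$ reproduces that polynomial. So $|h(x)-\lambda_x(Th)|\lesssim\Lambda\omega$. By (14),
$$\sqrt n\,|h(x)|\le|\lambda_x(U(S))|+Cs_x.\tag{15}$$
The function $\lambda_x\circ U$ is odd and $Cs_x$-Lipschitz. Thus $\lambda_x(U(G))$ has mean zero, and Gaussian concentration gives
$$\mathbb P\big(|\lambda_x(U(G))|>Cs_x\sqrt u\big)\le2e^{-u}\qquad(u>0).\tag{16}$$

*Step 4: the supremum.* Let $\Gamma$ be the grid in $\Omega$ with mesh $1/(2dJk^2)$. Markov's inequality, applied to the Taylor polynomial on a closed cell $Q$, gives
$$\sup_Q|h|\le2\max_{\Gamma\cap Q}|h|+C\omega.\tag{17}$$
For $x\in\Gamma$, let $r(x)$ be its $\ell_\infty$ distance to the nearest vertex of $\Omega$, measured in grid steps. Put
$$u_x=\min\{\sqrt{1+r(x)},\ \log|\Gamma|\}.$$
At most $2^d(1+r)^d$ grid points have $r(x)=r$, so $\sum_{x\in\Gamma}e^{-u_x}\lesssim1$.

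In the coordinate that attains $r(x)$, the relative position of $x$ in $Q_x$ satisfies $1-z_i^2\ge\min\{1,r(x)/(dk^2)\}$. By (3),
$$s_x^2\lesssim\Lambda^2/\min\{\sqrt{1+r(x)},\,k\}.$$
Since $\log|\Gamma|\lesssim k$, it follows that $s_x^2u_x\lesssim\Lambda^2$.

Let $F(z)=\max_{x\in\Gamma}\{|\lambda_x(U(z))|/s_x-C\sqrt{u_x}\}$, with $C$ as in (16). Its Lipschitz constant is bounded. A union bound gives $\mathbb P(F(G)>C'\sqrt{\log(2/\delta)})\le\delta/2$. Transfer this to $S$ by (9), and use (15). For $\delta\ge n^{-\kappa/20}$ we obtain, with probability at least $1-\delta$,
$$|h(x)|\lesssim s_x\sqrt{\frac{u_x+\log(2/\delta)}n}\qquad\text{for all }x\in\Gamma .$$
The right side is $\lesssim\Lambda\sqrt{\log(2/\delta)/n}$. Together with (17), this proves the first claim.

The set $\Omega'$ is covered by the cells contained in $[1/J,1-1/J]^d$. On these cells $x$ is the center of $Q_x$, so $s_x^2\le(2Jk)^d$. Since $u_x\lesssim\log(A\log n)$, the second claim follows. ∎

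## S6. Proofs of the Corollaries

**Proof of Corollary 5.5.** For the Huber loss, $\bar\psi(x,\cdot)$ is absolutely continuous with derivative $\mathbb P(|Y-u|\le\tau\,|\,X=x)$. For $|u|\le M$ and $\tau\ge\tau_0$, this derivative lies in $[\frac12,1]$ by the moment bound. Moreover,
$$|\bar\psi(X,f_0(X))|\le\mathbb E[|\xi|\mathbb 1\{|\xi|>\tau\}|X]\le v_m\tau^{1-m},$$
$$\mathbb E[\psi(Y,u)^2|X]\le\tau^{2-\bar m}\,\mathbb E[|Y-u|^{\bar m}|X]\lesssim\tau^{2-\bar m}.$$
So Assumption 5.1 holds with $b=v_m\tau^{1-m}$ and $\nu^2\asymp\tau^{2-\bar m}$. Part (a) is now Theorem 5.2(a).

In part (b) the bound is trivial if $\tau=\tau_0$. Otherwise each of $b$, $\nu\sqrt{t_\delta/\tilde n}$ and $\tau t_\delta/\tilde n$ is $\lesssim(t_\delta/\tilde n)^{1-1/\bar m}$, and Theorem 5.2(b) applies.

For part (c), take $w=1$ and $\kappa=\min\{m-2,\frac12\}$. We have $|\psi_0|\le|\xi|$, $|\psi_u-\psi_0|\le|u|$ and $v_m\tau^{1-m}\le v_mn^{-1/2}$. Finally,
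$$|\mathbb E[\psi_u-\psi_0|X]-u|\le|u|\,\mathbb P(|\xi|>\tau-M\,|\,X)\lesssim|u|n^{-1/2}.\qquad∎$$

**Proof of Corollary 5.6.** Given $\delta$, put $\tau=\tau_0+(nv_m/\delta)^{1/m}$. With probability at least $1-\delta$, we have $\max_i|\xi_i|\le\tau-2M$. The empirical least-squares and Huber risks then coincide on $\mathcal B$. So the conclusions of Theorem 5.2 hold for least squares with probability at least $1-2\delta$, with $\nu\lesssim1$, $b\lesssim n^{-1/2}$ and $\tau\lesssim(n/\delta)^{1/m}$.

The mean of the error is the integral of its upper $\delta$-quantile over $\delta\in(0,1)$. Since $\delta^{-1/m}\log(2/\delta)$ is integrable, (a) and (b) follow.

For (c), use Theorem 5.4 for $\delta\ge n^{-c}$. For $\delta<n^{-c}$, the preceding argument bounds the quantile by $n^{-1/2+o(1)}\delta^{-1/m}\log(2/\delta)$. The integral of this over $(0,n^{-c})$ is $o(n^{-1/2})$. ∎

**Proof of Corollary 5.7.** In both models $|\psi|\le1$ and $\bar\psi(x,f_0(x))=0$.

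For the logistic loss, $\partial_u\bar\psi=e^u/(1+e^u)^2$. This is Lipschitz, and bounded above and below on $[-M,M]$. Take $w(x)$ to be its value at $f_0(x)$.

For the quantile loss, $\partial_u\bar\psi$ is the conditional density. Its upper bound gives $L$. Its lower bound near $f_0(x)$ gives $\mu$, by monotonicity and $|u-f_0(x)|\le2M$. Under the Hölder condition, take $w(x)$ to be the density at $f_0(x)$. ∎
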